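\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Tho}{\textsf{Thresholdout}\xspace}

\title{Holdout Reuse via Generalization in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A holdout set that is consulted repeatedly can itself be overfit. The \Tho algorithm of Dwork, Feldman, Hardt, Pitassi, Reingold and Roth prevents this: with high probability it validates a long sequence of adaptively chosen hypotheses correctly, provided that few of them overfit the training set. Earlier proofs of this guarantee rest on a transfer theorem, which converts differential privacy into a tail bound on generalization error.

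We show that the folklore bound on the \emph{expected} generalization error is enough. We apply it once, to the first query on which \Tho goes wrong, or to the zero function if there is no such query. The result is a linear inequality for the failure probability. The proof is self-contained, leaves the algorithm and its parameters unchanged, and never needs more samples than the explicit bound in the original theorem.
\end{abstract}

\section{Introduction}
An estimate computed on a holdout set is trustworthy because the hypothesis being tested is independent of that set. This independence is lost as soon as the analyst uses one estimate to choose the next hypothesis. Dwork et al.~\cite{holdout} addressed the problem with \Tho. Given a query, the algorithm compares its training and holdout means against a noisy threshold. If they are close, it reports the training mean. Otherwise it reports a noisy holdout mean and spends one unit of a budget $B$. The main guarantee \cite[Thm.~25]{holdout} is that, with probability $1-\beta$, each of $m$ adaptive queries is answered to within $\tau$ until the analyst has overfit the training set $B$ times.

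The original proof shows that \Tho is differentially private and then appeals to two high-probability generalization theorems, one for pure privacy \cite{validity} and one for approximate privacy \cite{NS}. Most of the difficulty lies in those two theorems. By contrast, it takes only a few lines to show that private algorithms generalize in expectation. Here we show that those few lines suffice.

\subsection{Our Results}
We prove the guarantee of \Tho (Theorem~\ref{thm:main}), with the original threshold and noise rate, for every holdout size
\[
n\ \ge\ \frac{1536\ln(4m/\beta)}{\tau^2}\cdot\min\Big\{B,\ 2\sqrt{B\ln(4/\beta)}\Big\}.
\]
This covers both of the sample sizes $n_0$ and $n_1$ in \cite[Thm.~25]{holdout}, constants included. Remark~\ref{rem:compare} gives the comparison and notes a discrepancy in the asymptotic expression printed there. Everything we use is proved below, including the privacy of \Tho and its composition over the $B$ units of budget.

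The moment bound that we use for composition also gives a one-paragraph proof of the other central theorem of \cite{holdout}, on the max-information of private algorithms. We include it in Section~\ref{sec:maxinfo}. It plays no part in the analysis of \Tho.

\subsection{From Expectation to High Probability}
The usual form of the expectation bound says that a query chosen with $(\eps,\delta)$-differential privacy overfits by about $\eps+\delta$ on average. In that form it says nothing about a rare failure. However, the loss of $\eps$ is multiplicative. If the query is identically zero except with probability $p$, the bound becomes $\eps p+\delta$.

So let $p$ be the probability that \Tho goes wrong, and select the offending query if it does and the zero function if it does not. An offending query overfits the holdout set by at least $\tau/4$ minus the noise. With $\eps=\tau/8$ and $\delta=\tau\beta/64$, this will give
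\[
\frac{\tau}{6}\,p-\frac{\tau\beta}{48}\ \le\ \text{expected overfitting}\ \le\ \frac{\tau}{8}\,p+\frac{\tau\beta}{64},
\]
and hence $p\le\beta$. This one inequality handles inaccurate answers and wasted budget together, in both regimes of $n$.

\subsection{Related Work}
The expectation bound is folklore, attributed to McSherry (see \cite{JLNRSS}). The first tail bounds were proved in \cite{validity}, for approximate privacy by estimating high moments. The idea of a \emph{monitor}, which knows the distribution and extracts one bad query from the transcript, is due to Bassily, Smith, Steinke and Ullman \cite{BSSU}. Nissim and Stemmer \cite{NS} and Bassily et al.~\cite{BNSSSU} obtain high-probability bounds by selecting a query from many independent executions. Woodworth et al.~\cite[App.~C]{WFRS} used a monitor to improve the sample size of \Tho from $\tilde O(\sqrt B\ln^{1.5}m)$ to $\tilde O(\sqrt B\ln m)$, so our dependence on $m$ is not new. Our selection rule is a monitor that watches a single execution and may abstain.

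The closest work, and the simplest earlier transfer theorem we know, is that of Jung et al.~\cite{JLNRSS}. They resample the dataset from its posterior given the transcript and prove two tail bounds: answers are close to posterior means, and posterior means are close to true means. Their proof of the second bound already restricts attention to bad transcripts and pays $\eps$ in proportion to their probability. Our contribution is to make this restriction directly in the folklore bound. The posterior, the resampling lemma and both intermediate tail bounds then disappear, and their theorem for statistical queries follows as well (Remark~\ref{rem:transfer}). Like Shenfeld and Ligett \cite{SL}, we measure the noise by its integrated tail.

Our privacy analysis uses standard ideas. The shift of the noise variables is the sparse vector argument \cite[Sec.~3.6]{DR}. Composition at rate $\sqrt B$ is due to Dwork, Rothblum and Vadhan \cite{DRV}. We derive it from moments of the likelihood ratio, following Bun and Steinke \cite{BS}, and Lemma~\ref{lem:moment} is a form of the bounded-range estimate of Cesar and Rogers \cite{CR}. The sharpened max-information bound in Section~\ref{sec:maxinfo} is due to Lampert, Cairney-Leeming and Zakerinia \cite{LCZ}, and the coordinate-by-coordinate decomposition used there appears in \cite{RRST}. We claim no novelty for that section.

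\section{Preliminaries and Basic Techniques}
A query is a function $\phi:\X\to[0,1]$. For a dataset $S=(x_1,\dots,x_n)$ and a distribution $\cP$ on $\X$, write $\cE_S[\phi]=\frac1n\sum_j\phi(x_j)$ and $\cP[\phi]=\E_{x\sim\cP}[\phi(x)]$. Let $t_+=\max\{t,0\}$. The distribution $\Lap(s)$ has density $e^{-|t|/s}/(2s)$. A shift by $u$ changes this density by a factor of at most $e^{|u|/s}$, and
\begin{equation}\label{eq:lap}
\E(|\zeta|-sL)_+=se^{-L}\qquad\text{for $\zeta\sim\Lap(s)$ and $L\ge0$.}
\end{equation}

\subsection{Differential Privacy}
\begin{definition}[see \cite{DR}]
An algorithm $\A$ on $\X^n$ is $(\eps,\delta)$-differentially private if
$\Pr[\A(S)\in\cO]\le e^\eps\,\Pr[\A(S')\in\cO]+\delta$
for every event $\cO$ and all adjacent $S,S'$, that is, datasets differing in one element.
\end{definition}

The next lemma bounds the moments of a product of likelihood ratios.

\begin{lemma}\label{lem:moment}
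Let $z_1,\dots,z_k$ be random variables and let $r_j>0$ be a function of $z_1,\dots,z_j$. Suppose that, given any values of $z_1,\dots,z_{j-1}$, the variable $r_j$ has mean $1$ and $\ln r_j$ lies in an interval of length $w$. Then for all $\lambda\ge0$,
\[
\E\big[(r_1\cdots r_k)^{1+\lambda}\big]\le\exp\big(k\lambda(1+\lambda)w^2/8\big).
\]
\end{lemma}
\begin{proof}
By integrating out $z_k,\dots,z_1$ in turn, it suffices to treat $k=1$. Let $h(t)=\ln\E[r_1^t]$. Then $h''(t)$ is the variance of $\ln r_1$ under the distribution reweighted by $r_1^t$, so $h''(t)\le w^2/4$. Thus $h(t)-t(t-1)w^2/8$ is concave. It vanishes at $t=0$ and $t=1$, so it is nonpositive at $t=1+\lambda$.
\end{proof}

\subsection{Generalization in Expectation}
The following is the only link between privacy and generalization that the analysis of \Tho needs.

\begin{lemma}\label{lem:expect}
Let $\A$ be an $(\eps,\delta)$-differentially private algorithm that outputs a query. Let $\bS\sim\cP^n$ and $\psi=\A(\bS)$. Then
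\[
\E\big[\cE_{\bS}[\psi]-\cP[\psi]\big]\le\eps\cdot\Pr[\psi\not\equiv0]+\delta.
\]
\end{lemma}
\begin{proof}
Form $\bS'$ by replacing the element $x_j$ of $\bS$ with a fresh sample, and let $\psi'=\A(\bS')$. Given both datasets, privacy yields $\Pr[\psi(x_j)>t]\le e^\eps\,\Pr[\psi'(x_j)>t]+\delta$. Integrating over $t\in[0,1]$ and over the datasets,
\[
\E[\psi(x_j)]\le e^\eps\,\E[\psi'(x_j)]+\delta=e^\eps\,\E[\cP[\psi]]+\delta,
\]
since $\psi'$ is independent of $x_j$ and distributed as $\psi$. Put $u=\E[\cE_{\bS}[\psi]]$. Averaging over $j$ gives $\E[\cP[\psi]]\ge e^{-\eps}(u-\delta)\ge u-\eps u-\delta$. Finally, $u\le\Pr[\psi\not\equiv0]$.
\end{proof}

\section{Reusable Holdout}
\subsection{\Tho}
Figure~\ref{fig:tho} gives the algorithm of \cite{holdout}, with its noise drawn in advance. The analyst knows the training set $S_t$ and chooses each of $\phi_1,\dots,\phi_m$ after seeing the earlier answers. The training set and the analyst's coins are independent of the holdout set, so we fix them throughout. The \emph{transcript} records the answers and which queries were charged. It determines the queries.

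\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Input:} training set $S_t$, holdout set $S$, threshold $T$, noise rate $\sigma$, integer budget $B$.
\begin{enumerate}
\item Independently draw $\gamma_1,\dots,\gamma_B\sim\Lap(2\sigma)$, $\ \eta_1,\dots,\eta_m\sim\Lap(4\sigma)$ and $\xi_1,\dots,\xi_B\sim\Lap(\sigma)$. Start in phase $b=1$.
\item On query $\phi_i$:
\begin{enumerate}
\item If $b>B$, answer $a_i=\bot$.
\item Else if $|\cE_S[\phi_i]-\cE_{S_t}[\phi_i]|>T+\gamma_b+\eta_i$, answer $a_i=\cE_S[\phi_i]+\xi_b$ and move to phase $b+1$. We say that query $i$ is \emph{charged}.
\item Else answer $a_i=\cE_{S_t}[\phi_i]$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{The \Tho algorithm.}\label{fig:tho}
\end{figure}

\begin{lemma}\label{lem:privacy}
Let $\eps,\beta\in(0,1)$ and $K=\ln(4/\beta)$. If $n\ge\frac{2}{\sigma\eps}\min\{B,2\sqrt{BK}\}$, then the transcript is $(\eps,\eps\beta/8)$-differentially private as a function of the holdout set.
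\end{lemma}
\begin{proof}
Fix adjacent $S,S'$ and put $\eps_0=2/(\sigma n)$. Encode the transcript as $(z_1,\dots,z_B)$, where $z_b=(i,a_i)$ if query $i$ is the $b$th charged query, and $z_b=\emptyset$ if there is no such query.

\emph{One phase.} Condition on $z_1,\dots,z_{b-1}$. The noise of phase $b$ is independent of this conditioning. Uncharged answers do not depend on the holdout set, so the queries to be asked until the next charge form a fixed sequence. Let $G_S$ be the set of values of the threshold noise for which the next charge on input $S$ falls on query $i$.

Add $1/n$ to $\gamma_b$ and subtract $2/n$ from $\eta_i$. This raises the thresholds of the earlier queries in the phase by $1/n$ and lowers that of query $i$ by $1/n$. Holdout means on $S$ and $S'$ differ by at most $1/n$, so the shift maps $G_S$ into $G_{S'}$. Hence
\[
\Pr[G_S]\le\exp\Big(\frac{1/n}{2\sigma}+\frac{2/n}{4\sigma}\Big)\Pr[G_{S'}]=e^{\eps_0/2}\,\Pr[G_{S'}].
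\]
The density of $z_b$ at $(i,a)$ is $\Pr[G_S]$ times the $\Lap(\sigma)$ density at $a-\cE_S[\phi_i]$, and this second factor also changes by at most $e^{\eps_0/2}$. For $z_b=\emptyset$, shifting $\gamma_b$ alone suffices. By symmetry, the ratio $r_b$ of the conditional densities of $z_b$ under $S$ and $S'$ satisfies $|\ln r_b|\le\eps_0$.

\emph{All phases.} The log-likelihood ratio of the transcript is $\ell=\ln(r_1\cdots r_B)$. If the minimum in the hypothesis is $B$, then $\ell\le B\eps_0\le\eps$ and we are done. Otherwise $B\eps_0^2\le\eps^2/(4K)$. Lemma~\ref{lem:moment}, with $w=2\eps_0$ and $\lambda=2K/\eps\ge1$, gives
\[
\E_S[e^{\lambda\ell}]=\E_{S'}[e^{(1+\lambda)\ell}]\le e^{B\lambda^2\eps_0^2}\le e^K,
\]
where subscripts indicate the input. Since $(1-e^{-t})_+\le t_+\le e^{\lambda t}/\lambda$, every event $\cO$ satisfies
\[
\Pr_S[\cO]-e^\eps\,\Pr_{S'}[\cO]\le\E_S(1-e^{\eps-\ell})_+\le\frac{e^{K-\lambda\eps}}{\lambda}=\frac{\eps\beta}{8K}\le\frac{\eps\beta}{8}.\qedhere
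\]
\end{proof}

\subsection{Generalization Guarantee}
In the theorem below, the answer $\bot$ counts as having infinite error.

\begin{theorem}\label{thm:main}
Let $\tau>0$, $\beta\in(0,1)$ and $m\ge B\ge1$. Set $T=3\tau/4$ and $\sigma=\tau/(96\ln(4m/\beta))$. Run \Tho on a holdout set $\bS\sim\cP^n$, with any training set $S_t$ and any adaptive analyst, and let
\[
Z_i=\big|\{j\le i:\ |\cP[\phi_j]-\cE_{S_t}[\phi_j]|>\tau/2\}\big|.
\]
If $n\ge\frac{16}{\sigma\tau}\min\big\{B,\,2\sqrt{B\ln(4/\beta)}\big\}$, then
\[
\Pr\big[\exists i\in[m]:\ Z_i<B\ \text{ and }\ |a_i-\cP[\phi_i]|\ge\tau\big]\le\beta.
\]
\end{theorem}
\begin{proof}
Call a query $i$ with $a_i\ne\bot$ \emph{faulty} if
\begin{enumerate}
\item[(i)] $|a_i-\cP[\phi_i]|\ge\tau$, or
\item[(ii)] it is charged although $|\cP[\phi_i]-\cE_{S_t}[\phi_i]|\le\tau/2$.
\end{enumerate}
Let $F$ be the event that some query is faulty. Outside $F$, the counter $Z_i$ includes every charged query up to $i$. So $Z_i<B$ implies $a_i\neq\bot$, and then $|a_i-\cP[\phi_i]|<\tau$. It therefore suffices to show that $\Pr[F]\le\beta$.

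\emph{The selected query.} Outside $F$, let $\psi\equiv0$. On $F$, let $i$ be the first faulty query and $b$ its phase, and let $\psi=\phi_i$ if $a_i\ge\cP[\phi_i]$ and $\psi=1-\phi_i$ otherwise. As $\cP$ and $S_t$ are fixed, $\psi$ is a function of the transcript. Put $\Delta=\cE_{\bS}[\psi]-\cP[\psi]$. Lemmas~\ref{lem:privacy} and~\ref{lem:expect} with $\eps=\tau/8$ give
\begin{equation}\label{eq:upper}
\E[\Delta]\le\frac\tau8\,\Pr[F]+\frac{\tau\beta}{64}.
\end{equation}
(If $\tau\ge8$, this holds for every $n$, because $\Delta\le\mathbf 1_F$.)

\emph{A faulty query overfits.} We claim that on $F$,
\begin{equation}\label{eq:fault}
\Delta\ \ge\ |a_i-\cP[\phi_i]|-|a_i-\cE_{\bS}[\phi_i]|\ \ge\ \frac\tau4-\big(|\gamma_b|+|\eta_i|+2|\xi_b|\big).
\end{equation}
The first inequality follows from the choice between $\phi_i$ and $1-\phi_i$. In case (i), the second holds because $|a_i-\cE_{\bS}[\phi_i]|$ equals $|\xi_b|$ for a charged query and is at most $3\tau/4+\gamma_b+\eta_i$ for an uncharged one. In case (ii), it holds because $|a_i-\cE_{\bS}[\phi_i]|=|\xi_b|$ and
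\[
|a_i-\cP[\phi_i]|\ \ge\ |\cE_{\bS}[\phi_i]-\cE_{S_t}[\phi_i]|-\frac\tau2-|\xi_b|\ >\ \frac\tau4+\gamma_b+\eta_i-|\xi_b|.
\]

\emph{The noise.} Let $L=\ln(4m/\beta)$ and
\[
W=\sum_{j\le B}(|\gamma_j|-2\sigma L)_++\sum_{j\le m}(|\eta_j|-4\sigma L)_++2\sum_{j\le B}(|\xi_j|-\sigma L)_+.
\]
The noise term in \eqref{eq:fault} is at most $8\sigma L+W=\tau/12+W$. Since $\Delta=0$ outside $F$, we always have $\Delta\ge(\tau/6)\mathbf 1_F-W$. By \eqref{eq:lap}, $\E[W]\le8\sigma me^{-L}=2\sigma\beta\le\tau\beta/48$. Therefore
\begin{equation}\label{eq:lower}
\E[\Delta]\ge\frac\tau6\,\Pr[F]-\frac{\tau\beta}{48}.
\end{equation}
Comparing \eqref{eq:upper} with \eqref{eq:lower} gives $\Pr[F]\le24\big(\frac1{48}+\frac1{64}\big)\beta<\beta$.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Theorem~25 of \cite{holdout} has the same $T$, $\sigma$ and conclusion. It assumes $n\ge\min\{n_0,n_1\}$, where, after substituting its parameters,
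\[
n_0=\max\Big\{\frac{16B}{\sigma\tau},\ \frac{64\ln(12m/\beta)}{\tau^2}\Big\},\qquad
n_1=\frac{640\sqrt{B\ln(16m/(\tau\beta))}}{\sigma\tau}.
\]
Our first bound, $16B/(\sigma\tau)$, is at most $n_0$. Our second, $32\sqrt{B\ln(4/\beta)}/(\sigma\tau)$, is at most $n_1$ for $\tau<8$, since then $\ln(16m/(\tau\beta))\ge\frac12\ln(4/\beta)$. For $\tau\ge8$ our proof needs no condition on $n$. Thus the original theorem follows.

In \cite{holdout}, $\min\{n_0,n_1\}$ is abbreviated as $O(\ln(m/\beta)/\tau^2)\cdot\min\{B,\sqrt{B\ln(\ln(m/\beta)/\tau)}\}$. The iterated logarithm does not match the definition of $n_1$, and the proof there uses only the explicit bound, which is also the rate quoted in \cite{WFRS}. Theorem~\ref{thm:main} attains even the abbreviated form whenever $\ln(4/\beta)=O(\ln(\ln(m/\beta)/\tau))$, for example for constant $\beta$. We do not claim that form for smaller $\beta$.
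\end{remark}

\begin{remark}[Other algorithms]\label{rem:transfer}
Consider any interaction with an $(\eps,\delta)$-differentially private transcript and answers in $[0,1]$. Suppose that all answers are within $\alpha$ of the sample means except with probability $\beta$, and let $W$ be the indicator of this exception. For $c>0$, call query $i$ faulty if $|a_i-\cP[\phi_i]|\ge\alpha+\eps+c$, and define $F$ and $\Delta$ as above. Then $\Delta\ge(\eps+c)\mathbf 1_F-W$, so Lemma~\ref{lem:expect} gives
\[
\Pr\big[\exists i:\ |a_i-\cP[\phi_i]|\ge\alpha+\eps+c\big]\le\frac{\beta+\delta}{c}.
\]
With $c+2d$ in place of $c$, this implies the transfer theorem of \cite{JLNRSS} for statistical queries, which gives error $\alpha+(e^\eps-1)+c+2d$ except with probability $\beta/c+\delta/d$.
\end{remark}

\section{Max-Information}\label{sec:maxinfo}
As in \cite{holdout}, domains in this section are finite and $\log$ is binary. The bound $I_\infty^\beta(\bS;\bY)\le k$ means that $\Pr[(\bS,\bY)\in\cO]\le2^k\,\Pr[\bS\times\bY\in\cO]+\beta$ for all $\cO$, where $\bS\times\bY$ is an independent pair with the same marginals. Theorem~20 of \cite{holdout} is the statement below with $\eps^2n/2$ and $\ln(2/\beta)$ in place of $\eps^2n/8$ and $\ln(1/\beta)$. The sharper constants are those of \cite{LCZ}.

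\begin{theorem}
Let $\eps>0$ and $\beta\in(0,1)$, let $\A$ be $(\eps,0)$-differentially private, and let $\bS\sim\cP^n$ and $\bY=\A(\bS)$. Then
\[
I_\infty^\beta(\bS;\bY)\le\log e\cdot\Big(\eps^2n/8+\eps\sqrt{n\ln(1/\beta)/2}\Big).
\]
\end{theorem}
\begin{proof}
Fix $y$ in the support of $\bY$ and let $q_j=\Pr[\bY=y\mid x_1,\dots,x_j]$. This is an average of $\Pr[\A(S)=y]$ over the independent coordinates after $j$, so it is positive, and changing $x_j$ changes it by a factor of at most $e^\eps$. Hence Lemma~\ref{lem:moment} applies under $\cP^n$ to $r_j=q_j/q_{j-1}$ with $w=\eps$. Put $g(S,y)=\ln(q_n/q_0)$ and $v=\eps^2n/8$. Then
\[
\E\big[e^{\lambda g(\bS,\bY)}\big]=\sum_y\Pr[\bY=y]\;\E\big[e^{(1+\lambda)g(\bS,y)}\big]\le e^{\lambda(1+\lambda)v}.
\]
For $\lambda=\sqrt{\ln(1/\beta)/v}$ and $k=v+2\sqrt{v\ln(1/\beta)}$, Markov's inequality gives $\Pr[g(\bS,\bY)>k]\le\beta$. Wherever $g\le k$, the joint probability of $(S,y)$ is at most $e^k$ times the product of its marginals. Thus $I_\infty^\beta(\bS;\bY)\le k\log e$.
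\end{proof}

\section{Conclusions}
The high-probability guarantee of the reusable holdout follows from the privacy of its transcript and a single expectation. The argument uses the fact that a failure can be recognized from the transcript and $\cP$, without looking at the holdout set. It should therefore apply to other validation algorithms whose failures have this property. We do not know whether the factor $\sqrt{\ln(4/\beta)}$ in Theorem~\ref{thm:main}, which enters only through composition, is necessary for \Tho.

\end{document}
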